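# Transporting Causal Effects across Networks without Structural Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is usually carried from one network to another by assuming that a few features capture a unit's position and that these features overlap across the networks. This is hard to defend when influence travels several steps. We ask what follows from the invariance of individual behaviour alone. Units exchange hidden, finite-valued signals for a fixed number of rounds, by arbitrary rules that depend on their treatment and their type, meaning their covariates and degree. Only treatments and final outcomes are recorded. For almost every such mechanism, the direct, spillover, and total effects are transportable if and only if the two types on every target tie are joined by a walk of odd length in the graph that the source induces on types. The criterion holds for every source when the outcome has enough levels. For sources without short cycles or leaves, it holds with as few outcome levels as signal values. An experiment on a network with no triangles can therefore determine effects on a highly clustered one. We prove that no method based on the outcome laws of single units can do this, and we give an explicit transport formula and root-$n$ confidence intervals from one experiment.

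## 1 Introduction

Experiments on social networks guide decisions about vaccination, insurance, and the design of online platforms. The decision usually concerns a community other than the one studied. Since people influence their contacts, the effect there can differ even if everybody behaves in the same way.

Du et al. (2026) formulate this problem and give a sufficient condition for solving it. They summarise the neighbours' treatments by an exposure level, and a unit's position by its covariates, its degree, and its neighbours' mean covariates. If the outcome law given these summaries is the same in both domains, and the summaries overlap, adjustment transports the effect. Their experiments show the bias growing once the outcome depends on an omitted structural feature.

Contagion creates such features. Suppose an information campaign is tested in a region where acquaintances form long chains, and is then proposed for a town of tight friendship groups. People discuss it for several weeks, and only their final decisions are recorded. In the town, a person's own enthusiasm can return to her through two mutual friends. This happened to nobody in the experiment. Adjusting for degree misses the difference, and adjusting for triangles destroys overlap.

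The underlying question is when the experiment determines the effect at all. We answer it for a model with no exposure mapping, in which the whole process of influence is hidden. The answer uses information that adjustment discards, namely the dependence between the outcomes of nearby units.

The paper makes three contributions.

- We give a necessary and sufficient graphical criterion for generic transportability between two networks (Theorem 1). It can be checked in linear time and requires no overlap in neighbourhood composition, clustering, or any larger structure.
- We show that the outcome laws of single units generically fail to determine any of the three effects when the target has short cycles and the source has none (Theorem 2). This limits outcome regression, reweighting, and their doubly robust combinations, whatever features they use.
- We give a closed transport formula for regular networks, which covers binary contagion (Theorem 3). We also construct intervals that are valid for every mechanism and generically have width $O(n^{-1/2})$ (Theorem 4).

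## 2 Related Work

Three bodies of work bear on our results.

**Causal inference under network interference.** Our estimands follow Hudgens and Halloran (2008). Aronow and Samii (2017) work with exposure mappings, and Leung (2022) allows interference that decays with distance. Both study the network of the experiment. Auerbach and Tabord-Meehan (2021) allow the network to change by pooling units with similar rooted neighbourhoods. This requires the target's neighbourhoods to be supported in the data.

**Transportability.** Pearl and Bareinboim (2011) introduced selection diagrams, and Bareinboim and Pearl (2012) proved a complete criterion for domains that share one causal diagram. For networks, Hoshino (2025) bounds effects when the target graph is unobserved, and Du et al. (2026) identify them by adjustment. Both assume an exposure mapping. Ejaz and Bareinboim (2026) show that unrestricted relational causal models do not transfer to unseen structures. They give a sufficient condition for unconfounded variables with observed parents, and a complete procedure when no hidden confounding links different units. In our model all interaction between units is hidden.

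**Latent variable models and tensor networks.** Our rank condition on outcomes resembles completeness in proximal inference (Miao, Geng, and Tchetgen Tchetgen 2018). Proving generic identifiability by exhibiting one good parameter is standard (Allman, Matias, and Rhodes 2009). Theorem 3 adapts the observable representation of hidden Markov models (Hsu, Kakade, and Zhang 2012).

We also use the invariance of a tensor network under changes of basis on its edges (Valiant 2008). Cai and Young (2025) prove converses that assume agreement on all graphs, whereas we have one graph. The closest result is the theorem of Molnár et al. (2018) that two injective tensor networks agreeing on one graph differ by such a change of basis. It does not apply here. A unit that treats its neighbours symmetrically has a symmetric tensor, which is never injective at degree two or more. Lemma 1 supplies the missing argument.

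## 3 Transportability Framework

We define the model and the effects, introduce type graphs, and then state the criterion.

### 3.1 Setup and Notation

The source $\mathcal G$ and target $\mathcal G^*$ are finite simple graphs with degrees between $1$ and $\Delta$. We call their edges *ties*. Unit $i$ has neighbours $\mathcal N(i)$, degree $d_i$, a covariate $Z_i$ in a finite set, and a treatment $T_i\in\{0,1\}$. Its outcome $Y_i$ takes one of $L\ge2$ real values. Its *type* is $c_i=(Z_i,d_i)$.

After treatment, units interact for $R\ge1$ rounds. In each round every unit sends a symbol in $\mathbb Z_k$, $k\ge2$, along each of its ties. The *transcript* of a tie, seen from one end, is the pair $(s,a)\in\Omega=\mathbb Z_k^R\times\mathbb Z_k^R$ of symbols sent and received. There are
$$D=k^{2R}\ge4$$
possible transcripts, and no transcript is observed.

**Assumption 1 (Shared Local Mechanism).** In each round, a unit draws its outgoing symbols from a joint law that depends on its type, its treatment, and its transcripts so far. It then draws its outcome from a law that depends on its type, its treatment, and its full transcripts. These laws are invariant under reordering the unit's ties and are the same in both networks. Units randomise independently.

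Private traits and memory are allowed, since they can be integrated out conditionally on the transcripts. Threshold models, independent cascades, and stochastic message passing with finite states are special cases.

A *mechanism* $\theta$ lists all these conditional probabilities. The mechanisms form a compact convex polytope $\Theta$. "Almost every" and "generic" refer to Lebesgue measure on its affine hull.

### 3.2 Effect Definitions and Problem Formulation

Let $\mu^*(t,\alpha)$ be the average, over target units $i$, of the mean of $Y_i$ when $T_i$ is set to $t$ and all other units are treated independently with probability $\alpha$. Fix $\alpha\ne\alpha'$ in $[0,1]$.

**Definition 1 (Direct, Spillover, and Total Effects).**
$$\tau^{\rm dir}=\mu^*(1,\alpha)-\mu^*(0,\alpha),\qquad \tau^{\rm spill}=\mu^*(0,\alpha')-\mu^*(0,\alpha),$$
$$\tau^{\rm total}=\mu^*(1,\alpha')-\mu^*(0,\alpha).$$

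**Problem formulation.** The source supplies the laws $P^\theta_{\mathcal G}(\boldsymbol y\mid \mathrm{do}(\boldsymbol t))$ for all assignments $\boldsymbol t$. The target supplies only its graph and covariates. Section 4.2 replaces the source laws by one realised experiment.

**Definition 2 (Transportability).** A target quantity is *transportable at $\theta$* if it has the same value under every $\theta'\in\Theta$ whose source laws equal those of $\theta$.

The rival $\theta'$ need not be generic.

### 3.3 Type Graphs

**Definition 3 (Type Graph and Covering).** The *type graph* of a set of source ties has the types as vertices. It joins $c$ and $c'$ when a tie in the set has ends of these types, with a loop if $c=c'$. The set *covers* $\mathcal G^*$ if the end types of every target tie are joined in this graph by a walk of odd length.

Two types are joined by an odd walk exactly when they lie in the same non-bipartite component, or on opposite sides of the same bipartite component. Breadth-first search decides this.

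A tie can be informative because outcomes are rich, or because the units behind it act as a measuring device. Call a unit a *broker* if it lies on no cycle of length at most $6R+1$, and each of its ties begins a shortest path of length $2R$ from it.

**Definition 4 (Readable Tie).** A source tie is *readable* if

- **(A)** $L\ge\binom{D+\Delta-1}{\Delta}$, in which case every tie is readable, or
- **(B)** $L\ge k$ and both of its ends are brokers.

Condition (B) allows any amount of clustering away from the two ends.

### 3.4 Transportability of Network Causal Effects

**Theorem 1 (Odd-Walk Criterion).** *For almost every $\theta$, the following hold for all $\mathcal G$ and $\mathcal G^*$.*

*(a) If the readable ties of $\mathcal G$ cover $\mathcal G^*$, then $P_{\mathcal G^*}(\boldsymbol y\mid\mathrm{do}(\boldsymbol t))$ is transportable for every $\boldsymbol t$. In particular, all three effects are.*

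*(b) If the ties of $\mathcal G$ do not cover $\mathcal G^*$, then none of the three effects is transportable.*

**Corollary 1.** *Suppose that (A) holds, or that $L\ge k$ and $\mathcal G$ has minimum degree at least two and girth greater than $6R+1$. Then for almost every $\theta$, each of the three effects is transportable if and only if the ties of $\mathcal G$ cover $\mathcal G^*$. If $\mathcal G$ is also connected and not bipartite, this happens exactly when every target type occurs in the source.*

The corollary follows because every tie is readable in both cases.

The experiment does not reveal the signals. It reveals each type's behaviour up to a linear recoding of the transcripts. The recodings at the two ends of a source tie must cancel. They therefore alternate along a walk in the type graph, and cancel between the ends of any odd walk. This holds however the target arranges its ties.

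The dependence between outcomes is essential.

**Theorem 2 (Single-Unit Laws Do Not Suffice).** *Suppose $\mathcal G^*$ has a cycle of length at most $R$ and $\mathcal G$ has none. For almost every $\theta$ and each of the three effects, some $\theta'\in\Theta$ changes that effect while preserving $P_{\mathcal G}(y_i\mid\mathrm{do}(\boldsymbol t))$ for every unit $i$ and every full assignment $\boldsymbol t$.*

Adjustment formulas use the source only through these laws. Take two $d$-regular networks with a constant covariate and $R\ge3$, a source of large girth, and a target containing triangles. The contexts of Du et al. (2026) then coincide exactly, yet no adjustment formula is valid throughout the model. If $L\ge k$, Theorem 1 still transports every effect at almost every mechanism.

Theorem 1 is proved in Appendices A–D, and Theorem 2 in Appendix E.

## 4 Method

This section gives a closed formula in a basic case, and then a general procedure for inference.

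### 4.1 An Explicit Transport Formula

Let $i$ be a broker and $j\in\mathcal N(i)$. Delete $i$ from the subgraph induced by the units within distance $3R$ of it. The component containing $j$ is the *branch* $K_{ji}$. Different neighbours have different branches, since otherwise $i$ would lie on a cycle of length at most $6R+1$.

Fix a shortest path of length $2R$ from $i$ through $j$. Its $2R$ units other than $i$ form the *probe* of the branch. We *activate* the probe by treating its units and no others in $K_{ji}$. Identify $k$ of the outcome levels with $\mathbb Z_k$. A *reading* $\pi\in\mathbb Z_k^{2R}$ is a list of probe outcomes in these levels, so there are $D$ readings.

Now suppose that all units have one type, of degree $d\ge2$, and that $\mathcal G$ has girth greater than $6R+1$. Define two observable arrays, with the probes involved activated.

- $H(\pi,\pi')$ is the probability that the probes on the two sides of a tie read $\pi$ and $\pi'$.
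- $S_t(y;\pi_1,\dots,\pi_d)$ is the probability that a unit given treatment $t$ has outcome $y$ and its $d$ probes read $\pi_1,\dots,\pi_d$.

**Theorem 3 (Transport Formula).** *Let $L\ge k$. If $H$ is invertible, then on every target whose units have this type,*
$$P_{\mathcal G^*}(\boldsymbol y\mid\mathrm{do}(\boldsymbol t))=\sum_{(\pi_{ij})}\ \prod_i S_{t_i}\big(y_i;(\pi_{ij})_{j\in\mathcal N(i)}\big)\prod_{\{i,j\}}H^{-1}(\pi_{ij},\pi_{ji}).$$
*The sum assigns a reading to each end of each target tie. The matrix $H$ is invertible for almost every $\theta$. It is also invertible for almost every binary contagion.*

A *binary contagion* has $k=L=2$. Each unit starts active with a probability that depends on its treatment. In each round it shows its state to its neighbours. It then redraws that state with a probability that depends on its treatment, its state, and its number of active neighbours. The outcome is the final state, and "almost every" refers to these probabilities.

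### 4.2 Inference from One Experiment

Let the source have $n$ units, treated independently with probability $p\in(0,1)$. Orient each tie. Its *pattern* is the isomorphism class of the typed subgraph induced within distance $3R$ of its ends, with the tie marked. Identify each occurrence with a fixed representative.

A *cell* specifies a pattern, the treatments on it, and the outcomes within distance $2R$ of the tie. The number $M$ of possible cells does not depend on $n$. Let $\hat m$ list the number of ties in each cell, divided by $n$, and let $m_\theta$ be its expectation. Put
$$r_n=(\Delta+1)^{3R+1}\sqrt{\frac{\log(2M/\varepsilon)}{2n}},\qquad \widehat\Theta=\{\theta'\in\Theta:\|\hat m-m_{\theta'}\|_\infty\le r_n\}.$$
For each effect, report the interval between its minimum and maximum over $\widehat\Theta$.

Call a readable tie *$\delta$-frequent* if at least $\delta n$ readable ties have the same pair of end types.

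**Theorem 4 (Valid Intervals at the Root-$n$ Rate).** *For every $\theta$, with probability at least $1-\varepsilon$, the intervals contain the true effects on all targets simultaneously. For almost every $\theta$ there is a constant $C$ such that, on the same event, they have width at most $Cr_n/\delta$ on every target covered by the $\delta$-frequent ties. The constant depends on $\theta$, $p$, and the model, but on neither network.*

Both theorems are proved in Appendix F.

## 5 Where Transport Fails

Three examples show the role of the hypotheses.

**Overlap of types is not enough.** Suppose every source tie joins a buyer to a seller, with the role recorded as a covariate, and the target has a tie between two buyers. By Theorem 1(b), generically no effect transports, even if every target type occurs in the source. The experiment never shows how a buyer interprets another buyer's signal.

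**Exceptional mechanisms exist.** Take $k=L=R=2$. Let the source be a cycle of length $n\ge14$ with $3\nmid n$, and let the target be a triangle. Units draw independent fair bits $U_i$. With $N$ the adjacency matrix, two rounds let unit $i$ compute $(NU)_i$ and $(N^2U)_i$ modulo two. Compare
$$Y_i=T_i\,(NU)_i\quad\text{with}\quad Y_i=T_i\,\big(N(N+I)U\big)_i\pmod 2.$$
On the source, $N+I$ is invertible modulo two, so the laws agree. On the triangle, $N(N+I)=0$ modulo two, so the direct effects are $1/2$ and $0$.

**Some form of readability is needed.** Take four types of degree one. Let the source have ties of types 1–2, 2–3, and 3–4, and let the target have ties of type 1–4. The target is covered. Yet if $k^R>2L$, the direct effect is generically not transportable (Appendix E).

## 6 Conclusion

When units follow a shared local mechanism with finite-valued signals and the source ties are readable, generic transportability depends only on the type graph. Larger structures need not overlap. To exploit this, an estimator must use the joint behaviour of nearby outcomes.

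The results have limits. The model fixes $k$ and $R$, and a mechanism that leaves some of this capacity unused can be exceptional. Appendix B shows that under a completeness assumption $k$ and $R$ need not be known. Covariates are discrete, the constants grow quickly with $R$ and $\Delta$, and we do not claim that the intervals can be computed efficiently. The exact criterion remains open for coarse outcomes when the source covers the target but its readable ties do not.

## References

- Allman, E., Matias, C., and Rhodes, J. 2009. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.
- Aronow, P., and Samii, C. 2017. Estimating average causal effects under general interference. *Annals of Applied Statistics* 11.
- Artin, E. 1957. *Geometric Algebra*. Interscience.
- Auerbach, E., and Tabord-Meehan, M. 2021. The local approach to causal inference under network interference. arXiv:2105.03810.
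- Bareinboim, E., and Pearl, J. 2012. Transportability of causal effects: Completeness results. *AAAI*.
- Cai, J.-Y., and Young, B. 2025. Vanishing signatures, orbit closure, and the converse of the Holant theorem. arXiv:2509.10991.
- Du, X., Li, J., Liu, L., Cheng, D., Liu, J., and Le, T. D. 2026. Transportable causal effect estimation across networks under interference. arXiv:2608.18932.
- Ejaz, A., and Bareinboim, E. 2026. Relational structural causal models. *ICML*. arXiv:2606.14892.
- Hoshino, T. 2025. Evaluating policy effects under network interference without network information. arXiv:2510.14415.
- Hsu, D., Kakade, S., and Zhang, T. 2012. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences* 78.
- Hudgens, M., and Halloran, M. E. 2008. Toward causal inference with interference. *JASA* 103.
- Leung, M. 2022. Causal inference under approximate neighborhood interference. *Econometrica* 90.
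- Matsumura, H., and Monsky, P. 1964. On the automorphisms of hypersurfaces. *Journal of Mathematics of Kyoto University* 3.
- McDiarmid, C. 1989. On the method of bounded differences. *Surveys in Combinatorics*.
- Miao, W., Geng, Z., and Tchetgen Tchetgen, E. 2018. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Molnár, A., Garre-Rubio, J., Pérez-García, D., Schuch, N., and Cirac, J. I. 2018. Normal projected entangled pair states generating the same state. arXiv:1804.04964.
- Pearl, J., and Bareinboim, E. 2011. Transportability of causal and statistical relations: A formal approach. *AAAI*.
- Valiant, L. 2008. Holographic algorithms. *SIAM Journal on Computing* 37.
- van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

## Appendix A: Tensor Form and Proof of Theorem 1(a)

We use two facts throughout. First, the outcomes of a set of units depend only on the types, treatments, ties, and private randomness within distance $R$ of that set. Second, a polynomial in $\theta$ that is nonzero at one mechanism is nonzero almost everywhere. There are countably many networks, so one null set serves for all of them.

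Let $V=\mathbb R^\Omega$, with the nondegenerate symmetric bilinear form
$$\langle u,v\rangle=\sum_{s,a}u(s,a)\,v(a,s),$$
extended to tensor powers. Write $\gamma^\dagger$ for the adjoint of a linear map. For invertible $\gamma$ put $\gamma^\sharp=(\gamma^\dagger)^{-1}$. Then $\langle\gamma u,\gamma^\sharp v\rangle=\langle u,v\rangle$ and $\gamma^{\sharp\sharp}=\gamma$. The symbol $\propto$ means equality up to a nonzero scalar.

Consider a unit of type $c$, degree $d$, and treatment $t$, with transcripts $h\in\Omega^d$. Let $\kappa_{c,t}(h)$ be the product of its $R$ sending probabilities, and let $Q_{c,t}(y\mid h)$ be its outcome law. Define
$$A_{c,t}(y)=\big(\kappa_{c,t}(h)\,Q_{c,t}(y\mid h)\big)_{h}\in\mathrm{Sym}^dV.$$
The chain rule gives, on any network,
$$P(\boldsymbol y\mid\mathrm{do}(\boldsymbol t))=\sum_{(h_i)}\prod_iA_{c_i,t_i}(y_i)(h_i),\tag{1}$$
where the two ends of each tie see $(s,a)$ and $(a,s)$. Thus (1) contracts the tensors along the ties by $\langle\cdot,\cdot\rangle$. Primes will denote the same objects for a rival $\theta'$.

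The *local law* at a tie is the joint law of the outcomes within distance $2R$ of its ends, as a function of the assignment.

**Proposition 1.** *For almost every $\theta$ the following holds. Suppose $\theta'\in\Theta$ has the same local laws as $\theta$ on a set of readable ties. Then for the types $c$ at the ends of these ties there are $\gamma_c\in GL(V)$ and scalars $\lambda_{c,t}$ with*
$$A'_{c,t}(y)=\lambda_{c,t}\,\gamma_c^{\otimes d}A_{c,t}(y)\quad\text{for all }t,y.\tag{2}$$
*Moreover $\gamma_{c'}\propto\gamma_c^\sharp$ whenever one of these ties joins types $c$ and $c'$.*

Appendix B proves this when (A) holds, and Appendix C proves it otherwise.

*Proof of Theorem 1(a).* Since $\sharp$ is an involution, $\gamma_{c'}\propto\gamma_c^\sharp$ whenever $c$ and $c'$ are joined by an odd walk. On each target tie, $\langle\gamma_cu,\gamma_{c'}v\rangle$ is therefore a constant multiple of $\langle u,v\rangle$. Substituting (2) into (1) shows that the target laws under $\theta'$ and $\theta$ differ by a factor independent of $\boldsymbol y$. Both sum to one, so they are equal. ∎

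## Appendix B: Rich Outcomes on an Arbitrary Source

A tensor $f\in\mathrm{Sym}^dV$ has *rank one* if $f\propto u^{\otimes d}$ for some $u\ne0$. We show that the data recognise these tensors, whatever neighbours the two ends of a tie share.

Define a multilinear map $F:V^{d-1}\to V$ by
$$\langle F(x_1,\dots,x_{d-1}),x\rangle=\langle f,x_1\otimes\dots\otimes x_{d-1}\otimes x\rangle.$$
A nonzero symmetric tensor has rank one exactly when the values of $F$ span a line. Regard each $u\in V$ as the linear polynomial $\langle u,\cdot\rangle$, so that vectors can be multiplied.

**Lemma 1.** *Let $f\ne0$, $0\le m\le d-1$, and $q\ge0$. Let $W(f)$ be the span of the polynomials*
$$F(u_1,\dots,u_m,v_1,\dots,v_{d-1-m})\cdot u_1\cdots u_m\cdot w_1\cdots w_q$$
*over all vectors $u_l,v_l,w_l$. Then $\dim W(f)=\dim\mathrm{Sym}^{m+q}V$ if and only if $f$ has rank one.*

*Proof.* Put $\ell=m+q$. If $f\propto u^{\otimes d}$, then $W(f)=u\cdot\mathrm{Sym}^\ell V$, which has the stated dimension.

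Conversely, assume the dimensions are equal. Write $F_e=F(e,\dots,e)$, which is nonzero for a dense set of $e$. If $F_e\in\mathbb Re$ for all $e\neq0$, then $W(f)$ contains $e^{\ell+1}$ for a dense set of $e$. It then equals $\mathrm{Sym}^{\ell+1}V$, which is too large. Hence $e$ and $F_e$ are linearly independent for some $e$, and so for a dense set of $e$.

Fix such an $e$, and let bars denote reduction modulo $e$. For $0\le s\le \ell+1$ put
$$W_s=\{\bar P: e^sP\in W(f)\}.$$
Filtering by powers of $e$ gives $\dim W(f)=\sum_s\dim W_s$.

Let $s\le\ell$. Set every $v_l$, and $s$ of the $\ell$ vectors $u_l,w_l$, equal to $e$. Set the remaining ones to $x_1+\lambda e,\dots,x_{\ell-s}+\lambda e$. The resulting element of $W_s$ is a polynomial in $\lambda$. By multilinearity of $F$, one of its coefficients is $\bar F_e\,\bar x_1\cdots\bar x_{\ell-s}$. Therefore
$$W_s\supseteq\bar F_e\cdot\mathrm{Sym}^{\ell-s}(V/\mathbb Re).$$
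The dimensions on the right already sum to $\dim\mathrm{Sym}^\ell V$, so every inclusion is an equality.

For $s=0$, this says that $\bar F_e$ divides $\overline{F(u,v)}\,\bar u_1\cdots\bar u_m\bar w_1\cdots\bar w_q$ for all $u,v,w$. As $D-1\ge2$, generic $\bar u_l$ and $\bar w_l$ are not multiples of $\bar F_e$. Unique factorisation and continuity give $F(u,v)\in\mathrm{span}(e,F_e)$ for all $u,v$.

If the values of $F$ spanned more than a line, they would span this plane, which contains $e$. One fixed plane would then contain a dense set of vectors $e$. This is impossible for $D\ge3$. ∎

For a function $\varphi$ of the outcome, write $A_{c,t}\varphi=\sum_y\varphi(y)A_{c,t}(y)$. Call $\theta$ *complete* if every map $A_{c,t}$ is onto $\mathrm{Sym}^dV$. This holds when $\kappa_{c,t}>0$ and the laws $Q_{c,t}(\cdot\mid h)$ are linearly independent as $h$ ranges over the $\binom{D+d-1}{d}$ multisets of transcripts. Under (A), almost every $\theta$ is therefore complete.

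*Proof of Proposition 1 for complete $\theta$.* Fix one of the ties $\{i,j\}$ and an assignment. Abbreviate $A_{c_l,t_l}$ to $A_l$. By (1), a moment $\mathbb E\prod_{l\in X}\varphi_l(Y_l)$ is a multilinear form $C_X$ in the tensors $A_l\varphi_l$, $l\in X$. This form is nonzero, since the moment is one when every $\varphi_l=1$. By completeness, its arguments can be any symmetric tensors. Recall that the powers $u^{\otimes d}$ span $\mathrm{Sym}^dV$.

*Step 1: the rival is complete near the tie.* Put $X=\mathcal N(i)\cup\mathcal N(j)$, which contains $i$ and $j$. For $o\in X$, evaluate $C_{\{o\}\cup\mathcal N(o)}$ with $f$ at $o$ and $u_l^{\otimes d_l}$ at each neighbour $l$. The contraction factors as
$$\chi(u)\,\Big\langle f,\bigotimes_{l\in\mathcal N(o)}u_l\Big\rangle.$$
The polynomial $\chi$ does not depend on $f$, and it is nonzero because the form is. So the expression vanishes for all $u$ only if $f=0$.

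If $A'_o\varphi=0$, all these moments with $\varphi$ at $o$ vanish under $\theta'$. They belong to the local law, so they vanish under $\theta$, and $A_o\varphi=0$. Thus $\ker A'_o\subseteq\ker A_o$. Since $A_o$ is onto, $A'_o$ is onto and the kernels agree. Hence $A'_o=g_oA_o$ for a unique invertible map $g_o$ of $\mathrm{Sym}^{d_o}V$. It depends only on $(c_o,t_o)$.

*Step 2: $g_i$ and $g_j$ preserve rank one.* Evaluate $C_X$ with $f$ at $i$, $x^{\otimes d_j}$ at $j$, and $u_l^{\otimes d_l}$ elsewhere. The result is
$$\chi(u)\,\big\langle F\big((u_l)_{l\in\mathcal N(i)\setminus j}\big),x\big\rangle\prod_{l\in\mathcal N(j)\setminus i}\langle u_l,x\rangle,\tag{3}$$
where $\chi$ is another nonzero polynomial, independent of $f$ and $x$.

Choose $\varphi$ with $A_i\varphi=f$. Form the matrix with entries
$$\mathbb E\big[\varphi(Y_i)\,\mathbf 1\{Y_l=y_l\text{ for all }l\in X\setminus i\}\big],$$
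with rows indexed by $y_j$ and columns by the remaining outcomes. By completeness, its rank is the dimension of the span of (3), viewed as polynomials in $x$, as $u$ varies. The factor $\chi$ is nonzero on a dense set and does not change this span.

The rank is therefore $\dim W(f)$, where $m$ is the number of common neighbours of $i$ and $j$, and $q=d_j-1-m$. By Step 1 the same computation applies to $\theta'$, and gives $\dim W(g_if)$ for the same matrix. By Lemma 1, $f$ has rank one if and only if $g_if$ does. The same holds at $j$.

*Step 3: these maps come from $V$.* By Step 2, $g_i$ and $g_j$ induce bijections $\sigma_i$ and $\sigma_j$ of the projective space of $V$. For $f=v^{\otimes d_i}$ and nonzero $v,x$, expression (3) vanishes for all $u$ exactly when $\langle v,x\rangle=0$. This vanishing is a statement about shared moments. Hence
$$\langle v,x\rangle=0\iff\langle\sigma_iv,\sigma_jx\rangle=0.\tag{4}$$
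So $\sigma_i$ and its inverse map hyperplanes onto hyperplanes, and therefore lines onto lines. By the fundamental theorem of projective geometry (Artin 1957), such a bijection of a real projective space of dimension at least two is induced by a linear map $\gamma_i$. Likewise $\sigma_j$ is induced by some $\gamma_j$.

Every $v^{\otimes d_i}$ with $v\ne0$ is an eigenvector of $(\gamma_i^{\otimes d_i})^{-1}g_i$. The eigenvalue is continuous on the connected set $V\setminus\{0\}$ and takes finitely many values, so it is constant. Thus $g_i\propto\gamma_i^{\otimes d_i}$, and similarly at $j$. By (4), $\gamma_i^\dagger\gamma_j$ fixes every line, so $\gamma_j\propto\gamma_i^\sharp$.

Up to scale, $\gamma_i$ depends only on $(c_i,t_i)$. Changing $t_i$ while holding $t_j$ fixed shows that it does not depend on $t_i$. The same holds at $j$, and the proposition follows. ∎

**Remark.** The proof also compares two complete mechanisms with different $(k,R)$ and the same source laws. Step 1, applied in both directions, gives equal kernels and hence equal $D$. The remaining steps are unchanged. Among complete mechanisms, transport therefore needs no knowledge of $k$ or $R$.

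## Appendix C: Coarse Outcomes at Brokers

Let $i$ be a broker and $j\in\mathcal N(i)$, and activate the probe of $K_{ji}$. Set the symbols from $i$ to $j$ to a fixed sequence $a$. Let $b_{ji}(\pi)(s,a)$ be the probability that $j$ sends $s$ to $i$ and the probe reads $\pi$. Units farther than $3R$ from $i$ cannot affect this event, so it depends only on the branch. Let $B_{ji}$ be the $D\times D$ matrix with columns $b_{ji}(\pi)\in V$.

The branches of $i$ are disjoint. With all their probes activated,
$$P\big(Y_i=y,\ \text{readings }(\pi_j)_j\big)=\Big\langle A_{c_i,t_i}(y),\bigotimes_{j\in\mathcal N(i)}b_{ji}(\pi_j)\Big\rangle.\tag{5}$$
If $j$ is also a broker, then $K_{ji}$ and $K_{ij}$ are disjoint, because the units of the first are closer to $j$ and those of the second are closer to $i$. With these two probes activated,
$$P(\text{readings }\pi,\pi')=\langle b_{ij}(\pi),b_{ji}(\pi')\rangle.\tag{6}$$

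**Lemma 2.** *If $L\ge k$, then $B_{ji}$ is invertible for almost every $\theta$.*

*Proof.* The determinant is a polynomial, so one mechanism suffices. Untreated units always send $0$. A treated unit draws an initial state $\xi\in\mathbb Z_k$ from the equal mixture of the uniform law and the point mass at $0$. In each round it sends its state on every tie, and replaces it by the sum of the symbols received. Its outcome is its final state.

The probe is an induced path, and the rest of the branch sends zeros. Number the probe units $0,\dots,2R-1$ starting from $j$, and let $N$ be the adjacency matrix of this path. The states satisfy
$$x^0=\xi,\qquad x^r=Nx^{r-1}+a_re_0,\qquad s_r=x^{r-1}_0,\qquad\pi=x^R.$$
The symbol $s_r$ equals $\xi_{r-1}$ plus a function of $a$ and $\xi_0,\dots,\xi_{r-2}$. So $(s,a)$ corresponds bijectively to
$$z=(a_R,\dots,a_1,\xi_0,\dots,\xi_{R-1}).$$
The input $a_r$ enters $\pi_{R-r}$ with coefficient one and enters no later coordinate. For $q<R$, the same is true of $\xi_q$ and $\pi_{R+q}$. Hence $\pi=\Lambda z+\eta$, where $\Lambda$ is triangular with unit diagonal and $\eta$ is a linear function of $\xi_R,\dots,\xi_{2R-1}$. Consequently
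$$b_{ji}(\pi)(s,a)=P(\xi_0,\dots,\xi_{R-1})\;P(\eta=\pi-\Lambda z).$$
The first factor is positive. The second is a convolution matrix with its rows permuted. Each Fourier coefficient of the law of $\eta$ is a product of factors equal to $1$ or $1/2$, so that matrix is invertible. ∎

**Lemma 3.** *For almost every $\theta$ and every type $c$ of degree $d\ge2$, the following holds. If $\delta_1,\dots,\delta_d\in GL(V)$ and $\delta_1\otimes\dots\otimes\delta_d$ fixes every $A_{c,t}(y)$, then each $\delta_l$ is a scalar.*

*Proof.* Fix sending rules with $\kappa>0$ and an outcome level $y_0$. As the outcome laws vary, the pair $f_0=A_{c,0}(y_0)$, $f_1=A_{c,1}(y_0)$ has a density on $(\mathrm{Sym}^dV)^2$. By Fubini's theorem it is enough to treat almost every pair.

Let $d=2$, and view tensors as matrices. The map $f\mapsto\delta_1f\delta_2^\top$ fixes $f_0$, $f_1$, and $\kappa_{c,0}=\sum_yA_{c,0}(y)$. So $\delta_1$ commutes with $f_1f_0^{-1}$ and $\kappa_{c,0}f_0^{-1}$. If $f_0=I$ and $f_1$ is diagonal with distinct entries, only scalars do so, because $\kappa_{c,0}$ has no zero entry. This is a maximal-rank condition on a linear system, so it holds for almost every pair. Then $\delta_2$ is a scalar too.

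Let $d\ge3$. Since $f_0$ is symmetric, it is also fixed after exchanging $\delta_1$ and $\delta_2$. With $X=\delta_1^{-1}\delta_2$, this gives
$$(X\otimes I\otimes I\otimes\cdots)f_0=(I\otimes X\otimes I\otimes\cdots)f_0.$$
We claim that this linear system generically has only scalar solutions. It suffices to check $f_0=\sum_le_l^{\otimes d}+\mathbf 1^{\otimes d}$.

Setting the last $d-2$ indices to $l$ shows that $X(e_le_l^\top+\mathbf 1\mathbf 1^\top)$ is symmetric. Subtracting this for $l$ and $l'$ shows that $X_{ol}=0$ whenever $o\notin\{l,l'\}$. As $D\ge3$, the matrix $X$ is diagonal. Then $X\mathbf 1\mathbf 1^\top$ is symmetric, so $X$ is a scalar.

The same argument applies to every pair of positions. So all $\delta_l$ are proportional to one map, which preserves $f_0$ up to scale. Matsumura and Monsky (1964) prove that a form of degree at least three in at least four variables, with coefficients algebraically independent over $\mathbb Q$, is preserved up to scale only by scalar maps. Almost every $f_0$ is such a form. ∎

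*Proof of Proposition 1 under (B).* Take $\theta$ satisfying Lemmas 2 and 3. Let $i$, of type $c$, be an end of one of the ties. Its degree is at least two, because the other end is a broker. Put $\beta_{ji}=B'_{ji}B_{ji}^{-1}$ for $j\in\mathcal N(i)$. Equation (5) belongs to the local law, so
$$A_{c,t}(y)=\Big(\bigotimes_{j\in\mathcal N(i)}\beta_{ji}^\dagger\Big)A'_{c,t}(y)\quad\text{for all }t,y.$$
If some $\beta_{ji}^\dagger$ were singular, a non-scalar invertible map fixing its image pointwise would contradict Lemma 3. Hence
$$A'_{c,t}(y)=\Big(\bigotimes_j\beta_{ji}^\sharp\Big)A_{c,t}(y).$$

By symmetry of the tensors, this identity also holds with the factors permuted. Any other end of type $c$ gives a further identity of the same form. Comparing two such identities by Lemma 3 shows that all the maps $\beta_{ji}^\sharp$, for ends $i$ of type $c$, are proportional to a single $\gamma_c$. This proves (2).

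On each tie $\{i,j\}$ of the set, (6) gives $\langle\beta_{ij}u,\beta_{ji}v\rangle=\langle u,v\rangle$. Therefore
$$\gamma_{c_j}\propto\beta_{ij}^\sharp=\beta_{ji}\propto\gamma_{c_i}^\sharp.\qquad∎$$

## Appendix D: Proof of Theorem 1(b)

Form a graph with vertices $(c,\mathrm{out})$ and $(c,\mathrm{in})$ for all types $c$. Join $(c,\mathrm{out})$ to $(c',\mathrm{in})$ whenever $c$ and $c'$ are adjacent in the type graph of the source. These two vertices are connected exactly when $c$ and $c'$ are joined by an odd walk.

Choose a target tie whose types $c_0,c_1$ are not so joined. Let $\mathcal K$ be the component of $(c_1,\mathrm{in})$. Then $(c_0,\mathrm{out})\notin\mathcal K$.

Define $\tilde\theta$ by running $\theta$ with two changes in the last round.

- A type with $(c,\mathrm{out})\in\mathcal K$ exchanges the symbols $0$ and $1$ as it sends them. Its outcome rule still uses the original symbols.
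- A type with $(c,\mathrm{in})\in\mathcal K$ exchanges $0$ and $1$ as it receives them.

On each source tie, in each direction, both exchanges happen or neither does. So $\tilde\theta$ and $\theta$ have the same source laws. The map $\theta\mapsto\tilde\theta$ permutes coordinates, so $\tau(\theta)-\tau(\tilde\theta)$ is a polynomial. We show that it is nonzero for each effect.

Rescale so that two outcome levels are $0$ and $1$. Give every type other than $c_1$ the outcome $0$. For a target unit of type $c_1$, let $\rho_i$ be the fraction of its neighbours whose out-vertex lies outside $\mathcal K$. For other units put $\rho_i=0$. The average $\rho$ of the $\rho_i$ is positive.

For the direct and total effects, let everybody send $1$. Let a unit of type $c_1$ have outcome $1$ with probability $T_i$ times the fraction of ones it receives in the last round, and outcome $0$ otherwise. The difference is $\rho$.

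For the spillover effect, let everybody send their treatment, and drop the factor $T_i$. The difference is $2\rho(\alpha'-\alpha)$. ∎

## Appendix E: Proof of Theorem 2

Let $\theta$ be in the relative interior of $\Theta$. Write a unit's transcripts as $(\boldsymbol s,\boldsymbol a)$. Let $\boldsymbol s^{(l)}$ send $1$ on tie $l$ in the first round and $0$ otherwise. Define the symmetric tensor
$$\psi(\boldsymbol s,\boldsymbol a)=\sum_{l\ne m}\big(\mathbf 1\{\boldsymbol s=\boldsymbol s^{(l)}\}-\mathbf 1\{\boldsymbol s=\boldsymbol 0\}\big)\,\mathbf 1\{a_{m,R}=1\}.$$

Fix a treatment $t_0$ and two outcome levels $y_0\ne y_1$. For every type, add $\epsilon\psi$ to $A_{c,t_0}(y_1)$ and subtract it from $A_{c,t_0}(y_0)$. For small $\epsilon>0$ this defines a mechanism $\theta'$ with the same sending rules. For a unit with treatment $t_0$, it moves probability $\epsilon J_i$ from $y_0$ to $y_1$, where
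$$J_i=\sum_{l\ne m}\Big[P\big(a_{m,R}=1\mid\mathrm{do}(\boldsymbol t,\boldsymbol s^{(l)})\big)-P\big(a_{m,R}=1\mid\mathrm{do}(\boldsymbol t,\boldsymbol s=\boldsymbol 0)\big)\Big].$$
The laws of units with the other treatment are unchanged.

These interventions fix everything that $i$ sends. A symbol leaving on tie $l$ can then affect one returning on tie $m\neq l$ only by travelling round a cycle of length at most $R$. So $J_i=0$ throughout the source, and all single-unit laws are preserved.

Let $J(\alpha)$ be the target average of $J_i$ when the other units are treated with probability $\alpha$. It is a polynomial in $\theta$.

With $t_0=1$, the direct and total effects change by nonzero multiples of $J(\alpha)$ and $J(\alpha')$. Both are positive for the rule "send $1$ exactly when a $1$ was received in an earlier round", since the target has a short cycle.

With $t_0=0$, the spillover effect changes by a nonzero multiple of $J(\alpha')-J(\alpha)$. Let only treated units relay in this way. Each term of $J(\alpha)$ is then the probability that a path of treated units, of length at most $R-2$ and avoiding $i$, joins two given neighbours of $i$. These events are increasing, and at least one is neither impossible nor certain. So $J$ is strictly increasing.

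Each of the three polynomials is thus nonzero almost everywhere. ∎

**The last example of Section 5.** The $2L$ vectors $A_{2,t}(y)$ span a subspace $U$ of dimension less than $k^R$. The rules that send a fixed sequence give $k^R$ linearly independent vectors $\kappa$. Hence $v=\alpha\kappa_{4,1}+(1-\alpha)\kappa_{4,0}$ generically lies outside $U$. Choose $\psi$ orthogonal to $U$ but not to $v$, and perturb $A_{1,1}$ as above. By (1), the source laws are unchanged and the direct effect changes.

## Appendix F: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* All branches with their probes are isomorphic, so all $B_{ji}$ equal one matrix $B$. Let $G$ be the matrix of the bilinear form, so that $G=G^\top=G^{-1}$. Equations (5) and (6) give
$$S_t(y;\cdot)=(B^\top G)^{\otimes d}A_{c,t}(y),\qquad H=B^\top GB.$$
If $H$ is invertible, so is $B$, and
$$(B^\top Gu)^\top H^{-1}(B^\top Gv)=u^\top Gv=\langle u,v\rangle.$$
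Applying this identity on each target tie turns the stated formula into (1).

Lemma 2 gives generic invertibility. For $k=2$, the mechanism in its proof is a binary contagion. So $\det B$ is also a nonzero polynomial in the parameters of that family. ∎

**Lemma 4.** *Let $\Phi$ and $\Psi$ be polynomial maps on $\Theta$. Suppose that, for almost every $\theta$, $\Phi(\theta')=\Phi(\theta)$ implies $\Psi(\theta')=\Psi(\theta)$. Then for almost every $\theta$ there is a constant $C$ with*
$$\|\Psi(\theta')-\Psi(\theta)\|\le C\,\|\Phi(\theta')-\Phi(\theta)\|\quad\text{for all }\theta'\in\Theta.$$

*Proof.* We use definable choice, $C^1$ cell decomposition, and the dimension theory of semialgebraic sets (van den Dries 1998). The image $E=\Phi(\Theta)$ is semialgebraic. Its dimension $r$ is the generic rank of the derivative of $\Phi$.

Let $E_0\subseteq E$ be the semialgebraic set of points on whose fibre $\Psi$ is not constant. Its preimage is null. Hence $E_0$ has no interior in $E$, and its closure has dimension less than $r$.

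Choose a semialgebraic section $\sigma:E\to\Theta$. Enlarge $E_0$ to a closed semialgebraic set of dimension less than $r$, outside which $E$ is a $C^1$ submanifold and $\Psi\circ\sigma$ is $C^1$. The preimage of $E_0$ is still null. Otherwise it would contain an open set, whose image has dimension $r$.

Take $\theta$ with $\Phi(\theta)\notin E_0$. When $\Phi(\theta')$ is near $\Phi(\theta)$, we have $\Psi(\theta')=\Psi(\sigma(\Phi(\theta')))$, and the inequality holds because $C^1$ maps are locally Lipschitz. For all other $\theta'$ it holds with a larger constant, because $\Psi$ is bounded. ∎

*Proof of Theorem 4.* The vector $\hat m$ is a function of $n$ independent variables, namely each unit's treatment together with its private randomness. Changing one of them alters the cell only of ties within distance $3R$ of that unit. There are at most $(\Delta+1)^{3R+1}$ such ties. The bounded differences inequality (McDiarmid 1989) and a union bound give
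$$P\big(\|\hat m-m_\theta\|_\infty>r_n\big)\le2M\exp\!\Big(-\frac{2nr_n^2}{(\Delta+1)^{6R+2}}\Big)=\varepsilon.$$
So $\theta\in\widehat\Theta$ with probability at least $1-\varepsilon$, which proves coverage.

For a pattern $b$, let $n_b$ be its number of occurrences and $\Phi_b(\theta)$ its vector of cell probabilities. The corresponding block of $m_\theta$ is $(n_b/n)\Phi_b(\theta)$. Since $0<p<1$, the vector $\Phi_b$ determines the local law. The pattern also determines whether the tie is readable.

For a set $\mathcal B$ of readable patterns, put $\Phi=(\Phi_b)_{b\in\mathcal B}$. Let $\Psi$ list the means $\mathbb E[Y_i\mid\mathrm{do}(\boldsymbol t)]$ over all units and assignments in all targets covered by ties with these patterns. By locality and the degree bound, this list contains finitely many distinct polynomials. Proposition 1 and the proof of Theorem 1(a) verify the hypothesis of Lemma 4. There are finitely many sets $\mathcal B$, so for almost every $\theta$ one constant serves for all of them.

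Now let $\mathcal B$ consist of the readable patterns with $n_b\ge\delta n/M$. By the pigeonhole principle, the type pair of every $\delta$-frequent tie occurs in $\mathcal B$. If $\theta$ and $\theta'$ both lie in $\widehat\Theta$, then
$$\|\Phi(\theta')-\Phi(\theta)\|_\infty\le 2Mr_n/\delta.$$
Each effect is a difference of two convex combinations of coordinates of $\Psi$. Lemma 4 now gives the stated width. ∎
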